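# Tight Round Complexity of Federated Meta-Learning with Separately Bounded Modules

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized federated meta-learning minimizes an average of Moreau envelopes of $\rho$-smooth losses, with proximal parameter $\lambda>\rho$, plus a convex regularizer with bounded domain. The analysis of MetaGater asserts that $O(S)$ communication rounds make the squared gradient mapping at most $\epsilon$. Here $S=U^2M^2/\epsilon$, $U=\lambda\rho/(\lambda+\rho)$, and $M$ bounds the model norm. We determine the optimal number of rounds when the model has $k$ modules, each with a seminorm penalty and its own Euclidean norm bound of at most $M$. For fixed $k$, two or more nodes, sufficiently large $S$ and unrestricted dimension, it is

$$\Theta\Big(\min\Big\{\kappa S,\ \big[S\log(e+\kappa/S^{k-1})\big]^k\Big\}\Big),\qquad \kappa=\frac{\lambda+\rho}{\lambda-\rho}.$$

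The upper bound is deterministic and uses exact local solutions. The lower bound covers randomized algorithms with any prescribed number of local queries per round. Thus the asserted guarantee is optimal for bounded $\kappa$, but no algorithm attains it uniformly as $\lambda\downarrow\rho$. If the dependence on $\kappa$ must be polylogarithmic, the optimal exponent of $1/\epsilon$ is exactly the number of modules.

## 1. Introduction

Federated meta-learning trains a shared model from which each node can quickly obtain a model for its own task. In the regularized formulation [2, 3], a node minimizes its loss plus a quadratic penalty of weight $\lambda$ around the shared model. MetaGater [1] applies this formulation to a network with two modules, a backbone and a channel gating module, and adds a nonsmooth sparsity penalty. Since communication is the main cost, the central quantity is the number of rounds needed to reach an approximately stationary point.

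Theorem 1 of [1] asserts a bound of order $1/\epsilon$ for every $\lambda>\rho$. Unusually, it depends on a norm bound instead of the initial optimality gap, and it stays bounded as $\lambda\downarrow\rho$. This leaves two issues open. 1) *Asymmetric curvature.* The curvature of an envelope is at most $U$, but can be as negative as $-\kappa U$, and $\kappa$ diverges as $\lambda\downarrow\rho$. The proof in [1] uses $U$ on both sides. Whether another proof or algorithm could recover the bound is a question about lower bounds. 2) *Shape of the domain.* One can bound the two modules jointly or separately. The resulting domains differ by a constant scaling factor, so a diameter-based analysis cannot distinguish them.

We resolve both issues for models with any fixed number $k$ of modules. Define

$$\Phi_k(\kappa,S)=\min\Big\{\kappa S,\ \big[S\log(e+\kappa/S^{k-1})\big]^k\Big\}.$$

Our contributions are the following.

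(1) We construct losses on a product of $k$ balls for which every randomized algorithm needs $\Omega(\Phi_k)$ rounds, provided there are at least two nodes and $S$ and the dimension are large enough. The construction is a network of nested gates. Each module advances only after the modules below it have solved a fresh hard instance.

(2) We give an algorithm that uses exact local solutions and stops in $O(\Phi_k)$ rounds for $S\ge1$. It allows a seminorm penalty, such as the $\ell_1$ norm or Group Lasso, on each module. It ranks the modules and slightly shrinks the balls of the low-ranked ones.

(3) We deduce that Theorem 1 of [1] fails as stated, and that no algorithm can replace it with the same guarantee. For general convex regularizers with bounded domain, $S$ large and $\kappa$ at most a fixed power of $S$, the missing factor is exactly of order $\kappa$.

## 2. Related Work

**Meta-learning with Moreau envelopes.** Convergence for this objective is studied in [1–4]. The two-sided smoothness constant $\lambda\rho/(\lambda-\rho)$ for nonconvex losses is known [4]. Hanzely et al. [5] prove communication lower bounds for personalized learning with strongly convex losses.

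**Bounded-domain guarantees.** The algorithm in [1] builds on Ghadimi and Lan [6]. Liang, Monteiro and Sim [7] give related guarantees whose leading term is the product of the gradient Lipschitz constant, the weak convexity constant and the squared diameter, divided by $\epsilon$. They focus on small negative curvature, the opposite of our regime. Journée et al. [8, Proposition 3] show that progress on a strongly convex set is proportional to the gradient norm. We use this idea within each ball. A product of balls is not strongly convex, and the ranking scheme handles that difficulty.

**Lower bounds for stationary points.** Carmon et al. [9] use chains of hidden coordinates to prove tight unconstrained bounds, in terms of the gap or the distance to a minimizer. Such instances cannot give more than order $S$ here, because an unconstrained minimizer within distance $M$ limits the gap to $UM^2/2$. Hamaguchi, Marumo and Takeda [10] prove gap-based composite lower bounds for deterministic algorithms.

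The closest construction we know is that of Li and Pan [11], who relay progress between many chains to prove an $\Omega(\epsilon^{-2})$ bound, in our squared-norm convention, for nonsmooth weakly convex functions. Our instances are smooth and nested to arbitrary depth, and they must switch off finished chains to remain in a fixed ball. We also borrow the division of a chain between two nodes [12], the model of intermittent communication [13], and a radial cap against large queries [14]. We are not aware of earlier bounds in which the number of balls determines the exponent of $1/\epsilon$.

## 3. Methodology

We state the problem, then describe the algorithm and the hard instances. Throughout, $c$ and $C$ denote positive constants that depend only on $k$.

### 3.1 Problem formulation

Node $i\in\{1,\dots,N\}$ holds a loss $L_i$. Its local problem at $w$ defines the envelope

$$E_i(w)=\min_v\Big\{L_i(v)+\frac\lambda2\|v-w\|^2\Big\}.$$

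The objective is $F=G+H$, where $G=\frac1N\sum_iE_i$. We place the norm bounds in the domain of $H$.

**Assumption 1.** Each $L_i$ is twice continuously differentiable and $\rho$-smooth, and $\lambda>\rho>0$.

**Assumption 2.** The model is $w=(w^1,\dots,w^k)$. We have $H(w)=\sum_jh_j(w^j)$ if $\|w^j\|\le M_j$ for all $j$, and $H(w)=\infty$ otherwise. Each $h_j$ is a seminorm, possibly zero, and $0<M_j\le M$.

Set

$$U=\frac{\lambda\rho}{\lambda+\rho},\qquad \ell=\frac{\lambda\rho}{\lambda-\rho},\qquad \kappa=\frac\ell U,\qquad S=\frac{U^2M^2}{\epsilon}.$$

Every pair $\ell>U>0$ arises from some $\lambda>\rho>0$.

**Stationarity.** As in [1], we use the gradient mapping

$$\mathcal Q_\beta(w)=\beta^{-1}\big[w-\operatorname{prox}_{\beta H}(w-\beta\nabla G(w))\big].$$

A point is *$\epsilon$-stationary* if $\|\mathcal Q_{1/U}(w)\|^2\le\epsilon$.

**Algorithms.** An algorithm knows $H$ and all parameters, and may be randomized. In each round, each node makes at most $P$ adaptive queries to its own loss. A query returns one of the following:

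- $L_i(v)$, $\nabla L_i(v)$ and $\nabla^2L_i(v)$ at an arbitrary point $v$;
- the exact minimizer and value of the local problem at an arbitrary point $w$.

All answers are shared at the end of the round. The output is any measurable function of the answers and the random seed.

**Units.** Rescaling the variable and the objective preserves $\kappa$, $S$ and the number of rounds. We may therefore prescribe $U$ and $\epsilon$ freely.

### 3.2 Ranked proximal descent

Take $U=\epsilon=1$, so that $M=\sqrt S$. At the current point $w$, define

$$g=w-\nabla G(w),\qquad \psi_j(u)=h_j(u)+\tfrac12\|u\|^2-\langle g^j,u\rangle,$$

$$p_j=\operatorname{prox}_{h_j}(g^j),\qquad \nu_j=\max\{1,\|p_j\|/M\}.$$

The functions $\psi_j$ form the usual upper model of $F$. The number $\nu_j$ measures how strongly module $j$ presses against its constraint.

Let $\delta=1/(3k^2)$. Modules with $M_j\le1/k$ stay at zero. The other $k'$ modules carry distinct ranks $\pi(j)\in\{1,\dots,k'\}$, and module $j$ is confined to the ball of radius

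$$t_j=M_j-(k-\pi(j))\delta>0.$$

Let $J_r$ be the set of modules of rank at most $r$, and let $w[r]$ be $w$ with these modules set to zero. Let $\Gamma_r$ be the largest value of

$$\sum_{j\in J_r}\big[\psi_j(w^j)-\psi_j(u^j)\big]$$

over all permutations of the ranks within $J_r$ and all $u^j$ in the resulting balls. A *level-$r$ move* has two steps:

1. Adopt ranks and values attaining $\Gamma_r$.
2. Using the new ranks, replace $w$ by a point of least $F$ among $w,w[1],\dots,w[r-1]$.

> **Algorithm 1: Ranked proximal descent**
>
> 1. Set $w=0$ and assign the ranks arbitrarily. If $k'=0$, return $w$.
> 2. Make one level-$k'$ move.
> 3. While some $r$ satisfies $\Gamma_r\ge\delta^2\max_{j\in J_r}\nu_j$, make a level-$r$ move for such an $r$.
> 4. Return $w$.

Three features drive the analysis.

- A large $\nu_j$ makes any substantial step in module $j$ decrease $F$ substantially.
- If a low-ranked module presses much harder than a high-ranked one, exchanging their radii also gives a large decrease.
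- Comparing with $w[r]$ ensures that past progress at level $r$ forces some $\nu_j$ with $j\in J_r$ to be large.

A move needs $G$ and $\nabla G$ at no more than $k$ points. It therefore costs at most $k$ rounds, even with $P=1$.

### 3.3 Hard instances via nested gating

Let $\xi_1,\xi_2,\dots$ be independent, with a fixed smooth even density supported in $[-1/2,1/2]$. We use the standard regularized maximum

$$\operatorname{sm}(u_1,\dots,u_q)=\mathbb E\max_p(u_p+\xi_p).$$

Fix integers $1\le m_1\le\dots\le m_k$ and an odd integer $A\ge3$. Put $\tau=1/(6\sqrt A)$.

An instance of *depth $r$* has $r$ modules with radii $R_1,\dots,R_r$. It consists of two functions $f^0,f^1$, one for each type of node, an output function $o$, and a scale $\Lambda_r$. Let $\mathcal Z_r$ be the set where module $j$ has norm at most $R_j+1$ for all $j\le r$. Lemma 4 below supplies a constant $Y_r\ge4$, depending only on $r$, such that

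$$f^b+4|o|\le Y_r\quad\text{on }\mathcal Z_r,\qquad b=0,1.\tag{1}$$

**Depth zero.** There are no variables. Set $f^0=f^1=0$, $o=1$, $\Lambda_0=1$ and $Y_0=4$.

**Depth $r\ge1$.** Write

$$m=m_r,\quad n=Am,\quad \gamma=1+1/m,\quad Z=m\gamma^n,\quad Y=Y_{r-1},\quad a=80Y,$$

and set $R_r=144a\sqrt m$ and $\Lambda_r=2aZ\Lambda_{r-1}$.

Take $n$ copies of the depth-$(r-1)$ instance on disjoint variables. Denote the functions of copy $i$ by $f_i^b$ and $o_i$. For $j<r$, the new module $j$ concatenates the $j$-th modules of all copies and keeps the radius $R_j$. Module $r$ is a new vector $x=(x_0,\dots,x_n)$, with the convention $x_{n+1}=0$.

For $0\le j\le n$, define

$$\mathrm{hold}_j=\tau\operatorname{sm}\Big(0,\ \frac{x_j}\tau-2,\ \frac{x_j+2x_{j+1}}\tau-4\Big).$$

For $1\le i\le n$, let $\chi_i^b=1$ if $b\not\equiv i\pmod 2$, and $\chi_i^b=0$ otherwise. Define $\mathrm{gate}_i^b=\operatorname{sm}(0,u_1,u_2,u_3)$, where

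$$
\begin{aligned}
u_1&=x_{i-1}-a+f_i^b,\\
u_2&=u_1+x_i+4\chi_i^bo_i-2,\\
u_3&=x_{i-1}-a+2x_i-2.
\end{aligned}
$$

The new instance is

$$f^b=\frac1Z\Big[\operatorname{sm}(0,x_0+2)+\sum_{j=0}^n\gamma^j\,\mathrm{hold}_j+\sum_{i=1}^n\gamma^i\,\mathrm{gate}_i^b\Big],\qquad o=\frac1m\sum_{j=n-m+1}^nx_j.$$

The functions $f^b$ will enter the objective with a negative sign. A large $x_{i-1}$ switches copy $i$ on through $u_1$. Finishing that copy activates $x_i$ through $u_2$, and a large $x_i$ switches the copy off through $u_3$. The growing weights $\gamma^j$ make old coordinates fade under projection, which frees room in the ball.

## 4. Theoretical Analysis

All proofs of the lemmas and theorems are in the appendix. We begin by identifying the functions that arise as envelopes.

**Lemma 1.** *A function $E$ is the envelope of a loss $L$ satisfying Assumption 1 if and only if $E\in C^2$ and $-\ell I\preceq\nabla^2E\preceq UI$. In that case $L\ge E$, and the local minimizer at $w$ is $v=w-\nabla E(w)/\lambda$. The map $w\mapsto v$ is a diffeomorphism, and*

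$$L(v)=E(w)-\|\nabla E(w)\|^2/(2\lambda).\tag{2}$$

For the upper bound, we check the stopping rule and count the moves. Call a sequence of consecutive moves in step 3 an *$r$-run* if all have level at most $r$. Let $N_r(B)$ be the largest possible length of an $r$-run that decreases $F$ by at most $B$.

**Lemma 2.** *Under Assumptions 1 and 2, with $S\ge1$, any point returned by Algorithm 1 is feasible and $\epsilon$-stationary.*

**Lemma 3.** *Under the same conditions, for $1\le r\le k$,*

$$N_r(B)\le\min\Big\{B/\delta^2,\ C\big[S\log(e+B/S^r)\big]^r\Big\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, with $S\ge1$, Algorithm 1 returns an $\epsilon$-stationary point within $C\,\Phi_k(\kappa,S)$ rounds. It uses one exact local solution per node per round.*

For the lower bound, we need three properties of the instances of depth $1\le r\le k$. The first is regularity.

**Lemma 4.** *The functions $f^b$ are smooth, convex and nonnegative, with*

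$$f^b(0)\le2,\qquad \|\nabla f^b\|\le\frac C{\sqrt{m_r}},\qquad \|\nabla^2f^b\|\le\frac{C\sqrt A}{m_r}.$$

*Moreover, (1) holds with $Y_r$ depending only on $r$, and*

$$R_r\le C\sqrt{m_r},\qquad 1\le\Lambda_r\le Ce^{rA}m_1\cdots m_r.$$

The second says that every approximate fixed point has finished the chain. Let $\Pi$ be the projection onto the product of the balls of radii $R_1,\dots,R_r$.

**Lemma 5.** *Let $\Lambda\ge\Lambda_r$ and $\sigma\in[0,4]$. If*

$$\big\|z-\Pi\big(\Lambda\nabla(f^0+f^1+\sigma o)(z)\big)\big\|\le1,$$

*then $o(z)\ge1$.*

The third limits what one node can discover alone. For a set $K$ of coordinates, let $z_K$ be $z$ with the other coordinates set to zero. Call $K$ *$b$-closed* if $f^b(z)=f^b(z_K)$ whenever $\|z-z_K\|\le\tau/2$.

**Lemma 6.** *Let $T_r=\prod_{j\le r}(A-1)m_j$. There are sets $K_1\subseteq\dots\subseteq K_{T_r}$ such that $K_t$ is $(t\bmod2)$-closed and contains no coordinate on which $o$ depends.*

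**Theorem 2.** *For every $k\ge1$ there are $c_k,S_k>0$ with the following property. Let $\lambda>\rho>0$, $N\ge2$, $P\ge1$, and let $M,\epsilon$ satisfy $S\ge S_k$. In a sufficiently large dimension, there exist*

- *a regularizer satisfying Assumption 2 with every $h_j=0$, and*
- *a distribution over nonnegative losses satisfying Assumption 1,*

*such that any algorithm using at most $c_k\Phi_k(\kappa,S)$ rounds outputs an $\epsilon$-stationary point with probability at most $1/100$. The same holds if stationarity is defined by $\mathcal Q_\beta$ for any $0<\beta\le1/U$.*

The dimension depends on $N$ and $P$, but the round bound does not. The radii $M_j$ in the hard instance need not be equal.

The rate is also the first-order oracle complexity of minimizing $G+H$ to stationarity when $-\ell I\preceq\nabla^2G\preceq UI$, with $\ell>U$ and $S\ge S_k$. Indeed, one round simulates an evaluation of $(G,\nabla G)$, and Algorithm 1 uses nothing else.

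## 5. Implications

We now answer three questions. (1) What is optimal under the general assumptions of [1]? (2) Can its stated guarantee be recovered? (3) What does it cost to bound the modules separately?

### 5.1 General regularizers

**Corollary 1.** *Suppose Assumption 1 holds and $H$ is any proper closed convex function with domain in $\{\|w\|\le M\}$. Then $2\kappa S+2$ rounds suffice. For each fixed $k$, if $N\ge2$, $S\ge kS_k$ and $\kappa\le S^{k-1}$, then $c\kappa S$ rounds are necessary in the worst case. In particular, no bound $O(S^p\kappa^{1-\alpha})$ with fixed $p$ and $\alpha>0$ holds for this class.*

*Proof.* Take $U=\epsilon=1$ and run proximal gradient descent with unit step from zero. The first iterate $w_1$ minimizes the upper model at zero. By Lemma 1, this model exceeds $F$ by at most $\kappa S$ on the domain. Hence $F(w_1)-\min F\le\kappa S$. Each later step decreases $F$ by at least $\frac12\|\mathcal Q_1\|^2$, which proves the upper bound.

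For the lower bound, apply Theorem 2 with $M/\sqrt k$ in place of $M$, and use $\Phi_k(\kappa,S/k)\ge\kappa S/k^k$. For the last assertion, take $\kappa=S^{k-1}$ with $(k-1)\alpha>p-1$ and let $S\to\infty$. ∎

### 5.2 The guarantee of MetaGater

Lemma 1 of [1] states that $G$ is $U$-smooth. However, the loss $-\rho\|v\|^2/2$ has envelope $-\ell\|w\|^2/2$.

The resulting gap cannot be repaired. In Theorem 1 of [1], take $U=1/2$, $M=1$, exact local solutions and stepsizes $\beta_t=\eta_t=1$. Its conditions hold, and it asserts that one of the first $T$ iterates has $\|\mathcal Q_1\|^2\le18/T$, for every $\kappa$. The cloud can identify that iterate. This contradicts Corollary 1, in the form allowed by the last sentence of Theorem 2, when $\kappa$ is large and $\epsilon$ is small.

For $\lambda\ge2\rho$ we have $\kappa\le3$. In that range the order $S$ is both attainable and optimal.

### 5.3 Joint versus separate norm bounds

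For $N\ge2$ and sufficiently large $S$, Theorems 1 and 2 give the following orders.

| Constraint | $\kappa\le S$ | $\kappa\ge S$ |
|---|---|---|
| One ball for the whole model | $S\log(e+\kappa)$ | $S\log(e+\kappa)$ |
| Separate balls for gating and backbone | $\kappa S$ | $S^2\log^2(e+\kappa/S)$ |

For $\kappa\le S$, separating the two constraints thus changes the dependence on $\kappa$ from logarithmic to linear. Each further module continues the hierarchy.

**Corollary 2.** *Under Assumptions 1 and 2, with $k$ fixed, $N\ge2$ and $S\ge1$, a bound $O(S^p\log^q(e+\kappa))$ is attainable for some fixed $q$ if and only if $p\ge k$.*

*Proof.* Theorem 1 gives $p=q=k$. For $k\ge2$, Theorem 2 with $\kappa=S^{k-1}$ gives $\Omega(S^k)$. For $k=1$, take $\kappa=2$. ∎

## 6. Conclusion

We determined, up to constants depending on $k$, the high-dimensional round complexity of regularized federated meta-learning with $k$ separately bounded modules. The negative curvature of the envelopes has an unavoidable cost, and its size depends on how the norm constraints are grouped. We did not optimize the dependence on $k$ or analyze inexact local solutions. For arbitrary convex regularizers, the complexity remains open when $\kappa$ exceeds every fixed power of $S$.

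# Appendix

## A. Auxiliary Lemmas

**Lemma 7** ([15, Theorem 10.9]). *For proper closed convex $H$ and fixed $w$, the norm $\|\mathcal Q_\beta(w)\|$ is nonincreasing in $\beta>0$.*

**Lemma 8.** *With at most four arguments, $\operatorname{sm}$ is smooth, convex and at least the maximum of its arguments. Its Hessian is bounded, and its partial derivatives are nonnegative and sum to one. If $u_p\le u_{p'}-1$ for some $p'$, then the $p$-th partial derivative vanishes and argument $p$ can be deleted without changing the value. Also, $\operatorname{sm}(u)=u$.*

*Proof.* The function is the convolution of the maximum with a smooth compactly supported density. Since the maximum is convex and Lipschitz, this gives smoothness, convexity and a bounded Hessian. Jensen's inequality gives the lower bound. The $p$-th partial derivative is the probability that $u_p+\xi_p$ is largest. Finally, $|\xi_p-\xi_{p'}|<1$ almost surely, and $\mathbb E\xi_p=0$. ∎

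We call an argument *dominated* when it can be deleted in this way.

**Lemma 9.** *Use the notation and units of Section 3.2. Let $u_j(t)$ be the projection of $p_j$ onto the ball of radius $t$, where $0<t\le M$.*

*(a) For feasible $w$ and $u$,*

$$F(u)-F(w)\le\sum_j[\psi_j(u^j)-\psi_j(w^j)]\le F(u)-F(w)+\kappa\|u-w\|^2.$$

*(b) We have $\psi_j(u_j(t))=-\int_0^t(\|p_j\|-s)_+\,ds$. For $\|u\|\le t$,*

$$\psi_j(u)-\psi_j(u_j(t))\ge\frac{\nu_j}2\|u-u_j(t)\|^2,\qquad -\psi_j(u)\le S\nu_j.$$

*(c) Module $j$ of $\mathcal Q_1(w)$ equals $w^j-u_j(M_j)$.*

*Proof.* The sum in (a) equals

$$H(u)-H(w)+\langle\nabla G(w),u-w\rangle+\tfrac12\|u-w\|^2.$$

Lemma 1 and $(1+\kappa)/2\le\kappa$ give (a).

Since $g^j-p_j\in\partial h_j(p_j)$ and $h_j$ is a seminorm, we have $h_j(u)\ge\langle g^j-p_j,u\rangle$, with equality on the ray through $p_j$. Hence

$$\psi_j(u)\ge\tfrac12\|u\|^2-\langle p_j,u\rangle,$$

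with equality at $u^*=u_j(t)$. This gives the integral formula and $-\psi_j(u)\le M\|p_j\|\le S\nu_j$.

Put $\nu=\max\{1,\|p_j\|/t\}\ge\nu_j$, so that $p_j=\nu u^*$. Expanding the squares gives

$$\psi_j(u)-\psi_j(u^*)\ge\frac\nu2\|u-u^*\|^2+\frac{\nu-1}2(\|u^*\|^2-\|u\|^2).$$

The last term is nonnegative, because $\nu>1$ implies $\|u^*\|=t$. This proves (b). Module $j$ of $\operatorname{prox}_H(g)$ minimizes $\psi_j$ on the ball of radius $M_j$, which gives (c). ∎

## B. Proof of Lemma 1

Let $L$ satisfy Assumption 1. The local problem is strongly convex, and its minimizer satisfies $w=v+\nabla L(v)/\lambda$. This map is the gradient of a strongly convex $C^2$ function, so it is a diffeomorphism. We have $\nabla E(w)=\lambda(w-v)$, which gives (2), and

$$\nabla^2E(w)=\lambda\nabla^2L(v)\big(\lambda I+\nabla^2L(v)\big)^{-1}.$$

The function $s\mapsto\lambda s/(\lambda+s)$ maps $[-\rho,\rho]$ onto $[-\ell,U]$. The inequality $L\ge E$ follows by taking $v=w$ in the local problem.

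Conversely, let $E$ satisfy the Hessian bounds. Since $U<\lambda$, the function

$$L(v)=\max_w\Big\{E(w)-\frac\lambda2\|v-w\|^2\Big\}$$

is defined by a strongly concave problem. Its maximizer satisfies $v=w-\nabla E(w)/\lambda$, and this map is again a diffeomorphism. We have $\nabla L(v)=\lambda(w-v)$ and

$$\nabla^2L(v)=\lambda\nabla^2E(w)\big(\lambda I-\nabla^2E(w)\big)^{-1},$$

whose eigenvalues lie in $[-\rho,\rho]$. The gradient identity shows that $v$ solves the local problem for $L$ at $w$. Its value there is $E(w)$. ∎

## C. Proof of Lemma 2

All iterates are feasible by construction. At termination, let $j$ have rank $r$, and let $j'\in J_r$ maximize $\nu_{j'}$. The stopping rule gives $\Gamma_r<\delta^2\nu_{j'}$.

Suppose $\nu_{j'}\ge3\nu_j$. Exchanging the two ranks increases the radius of $j'$ by some $\Delta\ge\delta$ and decreases that of $j$ by $\Delta$. Move both modules to their model minimizers for the new radii. The integral formula in Lemma 9(b) gives

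$$\Gamma_r\ge\Delta\big(\|p_{j'}\|-M-\|p_j\|\big)\ge\Delta M(\nu_{j'}-1-\nu_j)\ge\frac\delta3\nu_{j'}\ge\delta^2\nu_{j'}.$$

This is a contradiction, so $\nu_{j'}<3\nu_j$.

Now consider updating module $j$ alone. Lemma 9(b) yields

$$\frac{\nu_j}2\|w^j-u_j(t_j)\|^2\le\Gamma_r<3\delta^2\nu_j.$$

Since $\|u_j(t_j)-u_j(M_j)\|\le(k-1)\delta$, we obtain

$$\|w^j-u_j(M_j)\|\le(k+2)\delta\le1/k.$$

The same bound holds for modules fixed at zero, since their radii are at most $1/k$. Lemma 9(c) gives $\|\mathcal Q_1(w)\|\le1$. ∎

## D. Proof of Lemma 3

**An invariant.** After every move,

$$F(w)\le F(w[r])\qquad\text{for all }r\le k'.\tag{3}$$

This holds initially. A level-$s$ move does not increase $F$, and leaves $J_r$ and $w[r]$ unchanged for $r\ge s$. Thus it preserves (3) for these $r$. For $r<s$, the second step of the move ensures (3), because the sets $J_r$ are nested.

**Progress.** By Lemma 9(a), each level-$r$ move in step 3 decreases $F$ by at least $\delta^2\max_{J_r}\nu_j\ge\delta^2$. Hence $N_r(B)\le B/\delta^2$.

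Consider an $r$-run starting at $\bar w$, and let $D=F(\bar w)-F(w)$ be its decrease so far. If $r\le k'$, then (3) and Lemma 9(a,b) give

$$D\le F(\bar w[r])-F(w)=F(w[r])-F(w)\le kS\max_{j\in J_r}\nu_j.$$

Therefore a level-$r$ move increases $D$ by at least $\eta D$, where $\eta=\delta^2/(kS)$. For $r>k'$ there are no such moves, and this assertion is vacuous.

**Counting.** Put $\mathcal L=\log(e+B/S^r)$ and $N_0=0$. At most $1+S^r/\delta^2$ moves start with $D<S^r$. Cover the remaining range of $D$ by intervals

$$[D_t,(1+\eta)D_t),\qquad D_t=(1+\eta)^tS^r\le B.$$

There are at most $1+2\mathcal L/\eta$ such intervals.

Among the moves starting in one interval, only the last can have level $r$, since such a move leaves the interval. The others form an $(r-1)$-run with total decrease at most $\eta D_t\le B/S$. Consequently,

$$N_r(B)\le1+\frac{S^r}{\delta^2}+\Big(1+\frac{2kS\mathcal L}{\delta^2}\Big)\big(1+N_{r-1}(B/S)\big).$$

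The logarithm $\mathcal L$ is the same for $(r-1,B/S)$ as for $(r,B)$. Induction gives $N_r(B)\le C(S\mathcal L)^r$. ∎

## E. Proof of Theorem 1

Let $w_1$ be the point after step 2, and let $u$ be any later iterate. The first move minimizes the model at zero over all rankings and their balls. Lemma 9(a) therefore gives

$$F(w_1)\le F(u)+\kappa\|u\|^2\le F(u)+k\kappa S.$$

By Lemma 3, step 3 makes at most $N_k(k\kappa S)\le C\Phi_k(\kappa,S)$ moves. Each costs at most $k$ rounds, and Lemma 2 shows that the output is $\epsilon$-stationary. ∎

## F. Proof of Lemma 4

We use induction on $r$. Smoothness, convexity and nonnegativity follow from Lemma 8. At zero, all hold and gate terms vanish, by domination and (1) at depth $r-1$. Thus $f^b(0)=2/Z\le2$.

We will repeatedly use

$$\sum_{t\ge0}\gamma^{-2t}\le\sum_{t\ge0}\gamma^{-t}=m+1\le2m.\tag{4}$$

**Gradient.** The derivatives of $\mathrm{hold}_j$ and $\mathrm{gate}_{j+1}^b$ in $x_j$ lie in $[0,1]$. Those of $\mathrm{hold}_{j-1}$ and $\mathrm{gate}_j^b$ lie in $[0,2]$. The latter two terms are absent for $j=0$, where the initial term contributes at most one. Since $\gamma\le2$,

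$$0\le\partial f^b/\partial x_j\le7\gamma^j/Z.\tag{5}$$

By induction, the gradient in copy $i$ has norm at most $C\gamma^i/Z$. The copies use disjoint variables, so (4) gives

$$\|\nabla f^b\|\le C\gamma^n\sqrt m/Z=C/\sqrt m.$$

**Hessian.** A hold term has Hessian norm at most $C/\tau\le C\sqrt A$. The arguments of a gate have gradient norm at most $C$ and Hessian norm at most $C\sqrt A$. Hence a gate also has Hessian norm at most $C\sqrt A$. Each coordinate occurs in at most four summands, so

$$\|\nabla^2f^b\|\le C\sqrt A\,\gamma^n/Z=C\sqrt A/m.$$

**Remaining bounds.** The constant $a$ depends only on $r$, and $\gamma^n\le e^A$. This gives the bounds on $R_r$ and $\Lambda_r$. Since $m_j\le m$ for $j\le r$, every point of $\mathcal Z_r$ has norm at most $C\sqrt m$. The gradient bound and $\|\nabla o\|=1/\sqrt m$ now give (1). Every constant used at depth $r$ depends only on $r$. ∎

## G. Proof of Lemma 5

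We use induction on $r$. At depth zero, the conclusion $o\ge1$ is immediate.

Let $g=\Lambda\nabla(f^0+f^1+\sigma o)(z)$, and write $g_j$ for its $x_j$-component. Module $r$ of $\Pi(g)$ is $x^+=(g_j/\nu)_j$, where $\nu=\max\{1,\|(g_j)_j\|/R_r\}$. Put

$$s=\Lambda/Z\ge2a\Lambda_{r-1},\qquad y_j=s\gamma^j/\nu.$$

The hypothesis gives $\|x-x^+\|\le1$ and $z\in\mathcal Z_r$. In particular, $f_i^b+4|o_i|\le Y$ for every copy.

The term $\Lambda\sigma o$ contributes only to coordinates $j>n-m$. Its contribution there is $s\sigma\gamma^n\le4e\,s\gamma^j$. Together with (5), this gives

$$0\le x_j^+\le25y_j,\qquad -1\le x_j\le25y_j+1.\tag{6}$$

All summands have nonnegative derivatives in $x_j$. Thus, if some summand of weight $\gamma^j$ has derivative one in $x_j$, then

$$x_j\ge y_j-1.\tag{7}$$

**Step 1: the last active coordinate is large.** Coordinates with $x_j<3\tau$ satisfy $0\le x_j^+\le3\tau+|x_j-x_j^+|$. The restriction of $x^+$ to these coordinates therefore has norm at most

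$$3\tau\sqrt{n+1}+1\le2\sqrt m.\tag{8}$$

If all coordinates had this property, then $\|x^+\|<R_r$ and $\nu=1$. Since $x_0\ge-1$, the term $\operatorname{sm}(0,x_0+2)$ has derivative one. Then (7) would give $x_0\ge s-1>3\tau$, a contradiction.

Let $p$ be the largest index with $x_p\ge3\tau$. We claim that

$$y_p\ge2a.\tag{9}$$

This is clear if $\nu=1$. Otherwise $\|x^+\|=R_r$, and (8), (6) and (4) give

$$72a\sqrt m\le\|(x_0^+,\dots,x_p^+)\|\le25y_p\sqrt{2m}\le36y_p\sqrt m.$$

This proves (9).

**Step 2: activity extends backwards.** We claim that

$$x_j\ge y_j-1\qquad\text{whenever }j\le p\text{ and }y_j\ge3.\tag{10}$$

Since $x_p\ge3\tau$, the zero argument of $\mathrm{hold}_p$ is dominated. Its derivative in $x_p$ is therefore one, and (7) applies.

For $j<p$ with $y_j\ge3$, downward induction gives $x_{j+1}\ge2$. As $x_j\ge-1$, the third argument of $\mathrm{hold}_j$ is at least $3/\tau-4\ge1$. The zero argument is again dominated, and (7) proves (10).

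If $p=n$, then $y_j\ge2a/e\ge3$ for all $j>n-m$. By (10), $o(z)\ge2$, and we are done. It remains to rule out $p<n$.

**Step 3: only copy $p+1$ receives a gradient.** Fix $i\ne p+1$. We show that $u_1$ and $u_2$ are dominated in both gates of index $i$.

If $i\le p$ and $y_i\ge Y+2$, then $x_i\ge Y+1$ by (10). Thus

$$u_3-u_1=2x_i-2-f_i^b\ge1,\qquad u_3-u_2=x_i-f_i^b-4\chi_i^bo_i\ge1.$$

In all other cases, $x_{i-1},x_i\le25Y+51$. This follows from (6) when $i\le p$, and from the choice of $p$ when $i\ge p+2$. Since $a=80Y$ and $Y\ge4$,

$$u_1,u_2\le51Y+102-a\le-1.$$

In either case, $g$ vanishes on copy $i$.

**Step 4: copy $p+1$ activates the next coordinate.** Put $i=p+1$. By (9) and (10), $x_{i-1}\ge2a-1$, whereas $x_i<3\tau\le1/2$. Hence $u_1\ge1$ and $u_3\le u_1-1$ in both gates. Only $u_1$ and $u_2$ can have nonzero weight.

Exactly one of $\chi_i^0,\chi_i^1$ equals one. The restriction of $g$ to copy $i$ is therefore

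$$s\gamma^i\nabla(f_i^0+f_i^1+\sigma'o_i)\qquad\text{for some }\sigma'\in[0,4].$$

By Step 3, this copy carries the entire gradient in the lower modules. Projecting those modules thus agrees with projecting the copy alone. The residual restricted to the copy is at most one, and $s\gamma^i\ge\Lambda_{r-1}$. The induction hypothesis gives $o_i\ge1$.

For the gate with $\chi_i^b=1$, we now have

$$u_2-u_1=x_i+4o_i-2\ge1.$$

So $u_2$ has weight one, and this gate has derivative one in $x_i$. By (7) and (9), $x_i\ge y_i-1\ge2a-1$. This contradicts $x_{p+1}<3\tau$. ∎

## H. Proof of Lemma 6

We use induction on $r$. For $1\le i\le n-m$, form a set $K$ from

- the coordinates $x_0,\dots,x_{i-1}$;
- all coordinates of copies $1,\dots,i-1$;
- a set $K'$ of coordinates in copy $i$.

If $r=1$, take $K'=\varnothing$ and $b=i\bmod2$. If $r>1$, let $K'$ be the $t'$-th set at depth $r-1$, and take $b=t'\bmod2$.

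Order these sets first by $i$ and then by $t'$. They are nested, there are $T_r$ of them, and none contains a coordinate on which $o$ depends. The position of each set has parity $b$, since $T_{r-1}$ is even when $r>1$.

It remains to show that $K$ is $b$-closed. Suppose $\|z-z_K\|\le\tau/2$. The initial term, the hold terms of index below $i-1$, and the gates of index below $i$ involve only $K$. Each of the following deletions is valid at both $z$ and $z_K$.

*Remaining hold terms.* For $j\ge i-1$, the third argument minus the second is $2x_{j+1}/\tau-2\le-1$, so the third is dominated. For $j=i-1$, what remains depends only on $K$. For $j\ge i$, the second argument is also dominated, and the term is zero.

*Gate $i$.* We have $|\chi_i^bo_i|\le\tau/2$. For $r=1$ this holds because $\chi_i^b=0$. For $r>1$, it holds because $o_i$ does not depend on $K'$ and has gradient norm at most one. Since $f_i^b\ge0$,

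$$u_2-u_1\le5\tau/2-2\le-1,\qquad u_3-u_1\le\tau-2\le-1.$$

The gate therefore equals $\operatorname{sm}(0,x_{i-1}-a+f_i^b)$. By induction, it has the same value at $z$ and $z_K$.

*Later gates.* Their variables jointly have norm at most $\tau/2$, so (1) applies to their copies. Each of $u_1,u_2,u_3$ is at most $Y+1-a\le-1$, and these gates are zero. ∎

## I. Proof of Theorem 2

**Step 1: embedding the instance.** Use the instance of depth $k$, and let $I$ be its set of coordinates. Independently for each module, place its coordinates among $d$ positions by a uniformly random injection. For $w\in(\mathbb R^d)^k$, let $z=z(w)$ be the vector of selected coordinates.

Put $\bar R=\sum_j(R_j+1)$, so that $\sqrt{m_k}\le\bar R\le C\sqrt{m_k}$. By Lemma 4, there is a constant $C_1$ with

$$0\le f^b(z)\le2+C_1\|w\|/\bar R.$$

Define

$$q(w)=(C_1+1)\Big(\sqrt{1+\|w\|^2/\bar R^2}-2\Big)-1,\qquad \varphi^b(w)=\Lambda_k\operatorname{sm}\big(f^b(z),q(w)\big).$$

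For $\|w\|\le\bar R$, the argument $q$ is dominated. For $\|w\|\ge W:=(2C_1+6)\bar R$, the argument $f^b$ is dominated.

The function $q$ is convex, with $\|\nabla q\|\le C/\sqrt{m_k}$ and $\|\nabla^2q\|\le C/m_k$. Lemmas 4 and 8 show that $\varphi^b$ is convex and Lipschitz, with Hessian norm at most $C\Lambda_k\sqrt A/m_k$. Hence, for a constant $C_2\ge1$,

$$3\|\nabla^2\varphi^b\|\le C_2\,e^{(k+1)(A-3)}m_1\cdots m_{k-1}.\tag{11}$$

**Step 2: defining the losses.** Choose units with $\epsilon=1$ and $U=C_2$. Then $\ell=C_2\kappa$ and $M=\sqrt S/C_2$. By Lemma 4, there is a constant $C_3\ge1$ such that all $R_j\le M$ whenever $m_k\le S/C_3$. We will choose the parameters to satisfy

$$m_k\le S/C_3,\qquad e^{(k+1)(A-3)}m_1\cdots m_{k-1}\le\kappa.\tag{12}$$

Let $H$ be the indicator function of the product of balls of radii $R_j$. Divide the nodes as evenly as possible into types $0$ and $1$. If $n_b$ nodes have type $b$, then $N/n_b\le3$. Give these nodes the envelope

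$$E^b(w)=\frac12\|w\|^2-\frac N{n_b}\varphi^b(w)+c_0.$$

Since $\varphi^b$ is Lipschitz, a constant $c_0$ independent of the injections makes both envelopes nonnegative. By (11) and (12), their Hessians lie between $-\ell I$ and $UI$. Lemma 1 supplies nonnegative losses satisfying Assumption 1.

For this instance,

$$\mathcal Q_1(w)=w-\Pi\big(\nabla(\varphi^0+\varphi^1)(w)\big).$$

Suppose $\|\mathcal Q_\beta(w)\|\le1$ for some $\beta\le1/U\le1$. Lemma 7 gives $\|\mathcal Q_1(w)\|\le1$, and hence $\|w\|\le\bar R$. There $q$ is dominated, so Lemma 5 applies to the selected coordinates with $\sigma=0$. We conclude that

$$\text{stationarity implies }\ \|w\|\le\bar R\ \text{ and }\ o(z(w))\ge1.\tag{13}$$

**Step 3: simulating an algorithm.** For a coordinate set $K$, form a surrogate envelope by replacing $f^b(z)$ with $f^b(z_K)$. It satisfies the same Hessian bounds, so Lemma 1 gives a surrogate loss. This loss depends only on the positions of the coordinates in $K$.

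Fix an algorithm using at most $T_k/2$ rounds. In a simulated execution, answer a type-$b$ node in round $t$ using the surrogate for $K=K_{2t-b}$. By Lemma 6, this set is $b$-closed. It also contains every set used in earlier rounds.

Associate a test point $w$ with each query. For a local-problem query, take the query point. For a derivative query at $v$, take the point whose surrogate local minimizer is $v$. Treat the final output as one more test point, with $K=K_{T_k}$.

Each test point is determined by the random seed and the positions of the coordinates in its set $K$. Conditional on this information, every other coordinate is uniformly distributed over at least $d-|I|$ positions in its module. Therefore

$$\mathbb E\big[\|z-z_K\|^2\ \big|\ \text{seed, positions of }K\big]\le\frac{|I|\,\|w\|^2}{d-|I|}.$$

Call a test point *bad* if $\|w\|\le W$ and $\|z-z_K\|\ge\tau/2$. By Markov's inequality and a union bound, the probability of any bad test point is at most

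$$(NPT_k+1)\frac{4|I|W^2}{\tau^2(d-|I|)}.$$

Choose $d$ so that this is at most $1/100$.

Suppose no test point is bad. Near the test point of each query, the true and surrogate envelopes agree. If $\|w\|>W$, this is because $f^b$ is dominated in both. Otherwise, it follows from $b$-closedness.

The answers to local-problem queries therefore agree. For a derivative query, the diffeomorphism in Lemma 1 and identity (2) show that the two losses agree near $v$, so these answers also agree. By induction on the queries, the true execution equals the simulated one.

The output has either $\|w\|>W$ or $|o(z)|\le\|z-z_K\|<1$. By (13), it is not stationary. Thus the algorithm succeeds with probability at most $1/100$.

**Step 4: choosing the parameters.** Set $S_k=C_3$ and $\bar m=\lfloor S/C_3\rfloor$. Then $\bar m\ge1$ and $cS\le\bar m\le S$.

If $\kappa\ge\bar m^{k-1}$, take every $m_j=\bar m$, and let $A$ be the largest odd integer satisfying (12). Then $A\ge3$, and maximality gives

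$$A-1\ge\max\Big\{2,\ \frac{\log(\kappa/\bar m^{k-1})}{k+1}\Big\}\ge c\log(e+\kappa/S^{k-1}).$$

Consequently, $T_k\ge c\big[S\log(e+\kappa/S^{k-1})\big]^k$.

Otherwise $k\ge2$. Take $A=3$, $m_k=\bar m$, and $m_j=\lfloor\kappa^{1/(k-1)}\rfloor\le\bar m$ for $j<k$. Then (12) holds, and

$$T_k=\prod_{j=1}^k2m_j\ge\kappa\bar m\ge c\kappa S.$$

In both cases, $T_k/2\ge c_k\Phi_k(\kappa,S)$ for a suitable $c_k>0$. ∎
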